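# Fixed-Structure Mixed $\mathcal H_2/\mathcal H_\infty$ Control: Solvability and Implicit Regularization at All but Finitely Many Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein–Haddad design minimizes an $\mathcal H_2$ cost bound over the open set of policies with $\mathcal H_\infty$ norm below a level $\beta$. The cost stays finite on the boundary of this set. An optimal policy therefore need not exist, and descent methods may violate the constraint. We show that both failures are confined to finitely many levels. We treat continuous-time plants with nondegenerate noise, under a detectable $\mathcal H_2$ output that penalizes every control input and every signal in the $\mathcal H_\infty$ output. For static output feedback, reduced-order and decentralized policies, *an optimal policy exists and the coupled design equations are solvable at every feasible level outside a finite set*. For state feedback and full-order output feedback, this holds at every feasible level. Outside the finite set, *every method that takes short steps at a uniformly acute angle to the negative gradient preserves the constraint*, without testing it. For dynamic policies, this second result assumes a regularizer that makes the $\mathcal H_2$ sublevel sets compact. An example shows that both conclusions can fail at an exceptional level.

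## 1. Introduction

Bernstein and Haddad [1] introduced their mixed $\mathcal H_2/\mathcal H_\infty$ design for controllers of prescribed order. They replaced the Lyapunov equation of the $\mathcal H_2$ cost by a Riccati equation and derived coupled equations that an optimal controller must satisfy. Such equations are solved by descent and continuation methods [2]. This practice presumes that a solution exists and that the iterates do not run into the $\mathcal H_\infty$ constraint.

Neither presumption is automatic. For state feedback, Pai, Watanabe, Tang and Zheng [3] proved that every stationary point is globally optimal. They also showed that the cost extends continuously to the boundary, and that the two-channel problem may have no stationary point. Their two-channel existence theorem requires $\beta$ to be large, and their policy iteration leaves the feasible set in an experiment with small $\beta$.

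Their analysis uses a convex lifting, which is unavailable for most controller structures. This paper shows that solvability and constraint preservation do not need one. Both follow from the shape of the cost near the boundary, and that shape is the same for every structure.

### 1.1 Our contributions

Call $\beta$ a *critical level* if it is the value of the $\mathcal H_\infty$ norm at a stationary point of that norm. There are finitely many such levels (Lemma 2). Under Assumption 1 below, we prove the following.

1. **Landscape near the boundary.** At a noncritical level, the gradient of the cost diverges at every stabilizing boundary point. The cost also satisfies a one-sided estimate that prevents descent paths from ending there (Theorem 1).

2. **Existence of optimal policies.** At every feasible noncritical level, the optimum is attained strictly inside the constraint (Theorem 2). This covers static gains with any linear structure and centralized or decentralized dynamic policies of any orders. For state feedback and full-order output feedback, no feasible level is excluded.

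3. **Implicit regularization of descent methods.** Suppose the level is noncritical and the possibly regularized $\mathcal H_2$ cost has a compact sublevel set, as is automatic for static policies. Then all short-step descent methods obeying an angle condition keep a uniform $\mathcal H_\infty$ margin (Theorem 3). For state feedback with positive definite weights, a damped form of the policy iteration in [3] converges globally at every feasible level (Corollary 1).

Example 1 shows that critical levels must be excluded in general. For structured policies, our convergence guarantee is to a stationary point from a feasible start. Even deciding static output-feedback stabilizability is NP-hard [4, 5].

### 1.2 Related work

**Mixed $\mathcal H_2/\mathcal H_\infty$ control.** In the single-channel, full-order case, the minimum entropy controller is optimal [6]. For two channels, [1, 7] characterize optimal controllers through coupled equations. The convex methods of [8, 9] give nearly optimal state-feedback and full-order controllers. The closest existence result is [3, Theorem 4], for state feedback and large $\beta$. We know of no earlier existence theorem for general fixed structures.

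**Policy optimization in control.** The LQ cost is coercive, also under static output feedback [10], so stability is preserved by any short-step descent method [11]. Zhang, Hu and Başar [12] showed that the mixed cost is not coercive. For single-channel state feedback, they proved that natural gradient and Gauss–Newton updates nevertheless preserve the constraint. They called this *implicit regularization* and tied it to those search directions. Theorem 3 shows that, under our assumptions, it depends on neither the direction nor the policy class.

**Tools from optimization and approximation.** Divergence of the gradient at the boundary is known as essential smoothness in convex analysis [13, §26]. Our descent condition and final convergence step come from [14]. Lemma 2 is an instance of the nonsmooth Sard theorem [15], and the stationarity notion for the $\mathcal H_\infty$ norm is that of [16]. Our attainment argument adapts the weak compactness method of rational $\mathcal H_2$ approximation [17].

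### 1.3 Paper outline

Section 2 sets up the problem, and Section 3 studies the boundary. Sections 4 and 5 treat existence and descent methods. Section 6 gives the counterexample, and Section 7 concludes. Longer proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $p^*$ for the conjugate transpose. The one-sided derivative of $h$ at $\theta$ in direction $d$ is $h'(\theta;d)$.

## 2. Preliminaries

### 2.1 System dynamics and policy classes

Consider the plant
$$
\dot x=Ax+Bu+B_ww,\qquad y=Cx+D_ww,\qquad 
z_i=\begin{bmatrix}Q_i^{1/2}x\\ R_i^{1/2}u\end{bmatrix},\quad i\in\{2,\infty\},
$$
with $x\in\mathbb R^n$ and positive semidefinite weights.

**Assumption 1.** The matrices $W:=B_wB_w^{\mathsf T}$ and $R_2$ are positive definite, $(Q_2^{1/2},A)$ is detectable, and $\ker Q_2\subseteq\ker Q_\infty$.

The kernel inclusion holds if $Q_2\succ0$, and also in the single-channel case. We consider two kinds of policy class.

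- **Static.** Here $D_w=0$, $C$ has full row rank, and $u=Ky$ with $K$ in a given linear subspace. *State feedback* means $C=I$ with $K$ unrestricted.
- **Dynamic.** Here $D_wD_w^{\mathsf T}\succ0$ and $B_wD_w^{\mathsf T}=0$. The signals $u,y$ are split into $N$ blocks, with
$$\dot\xi_k=A_{K,k}\xi_k+B_{K,k}y_k,\qquad u_k=C_{K,k}\xi_k,\qquad \xi_k\in\mathbb R^{q_k}.$$
The orders $q_k$ are fixed and the matrices are free. *Full order* means $N=1$ and $q_1\ge n$.

Let $\theta\in\mathbb R^\nu$ collect the free parameters. The closed-loop maps from $w$ to $z_i$ are
$$\mathbf T_i(\theta)=C_{i,\theta}(sI-A_\theta)^{-1}B_\theta,$$
with all matrices affine in $\theta$. We have $C_{i,\theta}=\operatorname{diag}(Q_i^{1/2},R_i^{1/2})E_\theta$, where $E_\theta$ maps the closed-loop state to $(x,u)$. Assumption 1 therefore gives
$$
\ker C_{2,\theta}\subseteq\ker C_{\infty,\theta}.\tag{1}
$$

We call any affine family $(A_\theta,B_\theta,C_{2,\theta},C_{\infty,\theta})$ satisfying (1) *admissible*. Block diagonal combinations of admissible families are admissible. Results for such families thus also cover one policy acting on several plants.

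Define
$$
\Theta=\{\theta: A_\theta\text{ is Hurwitz}\},\qquad h(\theta)=\|\mathbf T_\infty(\theta)\|_{\mathcal H_\infty},\qquad \Theta_\beta=\{\theta\in\Theta:h(\theta)<\beta\}.
$$
We assume $\Theta\neq\emptyset$ and put $\beta^*=\inf_\Theta h$. A level is *feasible* if $\beta>\beta^*$.

### 2.2 The mixed cost

Let $M_\theta=C_{2,\theta}^{\mathsf T}C_{2,\theta}$, $S_\theta=C_{\infty,\theta}^{\mathsf T}C_{\infty,\theta}$, and
$$
F(\theta,X)=A_\theta X+XA_\theta^{\mathsf T}+\beta^{-2}XS_\theta X+B_\theta B_\theta^{\mathsf T}.
$$

**Lemma 1** ([18, Chapter 13], [19, Theorem 11.2.1])**.** *Let $\theta\in\Theta$, $\beta>0$ and $h(\theta)\le\beta$. Then $F(\theta,X)=0$ has a minimal symmetric solution $X_\theta\succeq0$, which is jointly continuous on the set of such pairs $(\theta,\beta)$. The matrix $\tilde A_\theta=A_\theta+\beta^{-2}X_\theta S_\theta$ is Hurwitz if and only if $h(\theta)<\beta$.*

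The mixed cost and the design problem are
$$
J(\theta)=\operatorname{tr}(M_\theta X_\theta),\qquad \inf_{\theta\in\Theta_\beta}J(\theta).\tag{2}
$$
Since $X_\theta$ dominates the controllability Gramian, $J\ge\|\mathbf T_2\|_{\mathcal H_2}^2$. The cost is continuous on $\{\theta\in\Theta:h(\theta)\le\beta\}$. It is analytic on $\Theta_\beta$ by the implicit function theorem.

For $\theta\in\Theta_\beta$, let $\Gamma_\theta\succeq0$ solve
$$
\tilde A_\theta^{\mathsf T}\Gamma_\theta+\Gamma_\theta\tilde A_\theta+M_\theta=0.\tag{3}
$$
Write $\partial_d$ for differentiation in $\theta$ along $d$, with $X$ held fixed. Differentiating $F(\theta,X_\theta)=0$ and pairing with $\Gamma_\theta$ gives
$$
\langle\nabla J(\theta),d\rangle=\operatorname{tr}\big((\partial_dM_\theta)X_\theta\big)+\operatorname{tr}\big(\Gamma_\theta\,\partial_dF(\theta,X_\theta)\big).\tag{4}
$$

The *design equations* are $F(\theta,X_\theta)=0$, equation (3), and $\nabla J(\theta)=0$, with $A_\theta$ and $\tilde A_\theta$ Hurwitz. They are the closed-loop form of the optimality conditions in [1] and [3].

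### 2.3 Problem statement

We ask two questions.

1. **Solvability.** At which levels does (2) have a minimizer, so that the design equations have a solution?
2. **Implicit regularization.** Which descent methods stay in $\Theta_\beta$ without enforcing the constraint?

## 3. Landscape Properties Near the Boundary

Unless stated otherwise, this section concerns an arbitrary admissible family.

### 3.1 Critical levels

The function $h$ is a norm composed with a smooth map. It is therefore locally Lipschitz and directionally differentiable on $\Theta$. Call $\theta\in\Theta$ *critical* if $h'(\theta;d)\ge0$ for all $d$, and let
$$\mathcal B=\{h(\theta):\theta\text{ is critical}\}.$$

**Lemma 2.** *The set $\mathcal B$ is finite. For state feedback with $W\succ0$, it contains no level above $\beta^*$.*

The second statement is known for positive definite weights [20]. Appendix A proves both statements.

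### 3.2 Steepness of the mixed cost

We first relate the homogeneous version of (3) to the derivative of $h$.

**Lemma 3.** *Let $\bar\theta\in\Theta$ with $h(\bar\theta)=\beta>0$, and write $\bar X=X_{\bar\theta}$, $\bar A=\tilde A_{\bar\theta}$. Suppose $Z\succeq0$ is nonzero and $\bar A^{\mathsf T}Z+Z\bar A=0$. Then there is $\kappa>0$ such that*
$$
\operatorname{tr}\big(Z\,\partial_dF(\bar\theta,\bar X)\big)\le\kappa\,h'(\bar\theta;d)\qquad\text{for all }d.
$$

**Proof.** For $\theta\in\Theta$, real $\omega$ and a complex vector $v$, put $p_\theta=(i\omega I-A_\theta^{\mathsf T})^{-1}C_{\infty,\theta}^{\mathsf T}v$. For every symmetric $X$, completing the square gives
$$
p_\theta^*F(\theta,X)p_\theta=\|\mathbf T_\infty(\theta)(i\omega)^{\mathsf T}v\|^2-\beta^2\|v\|^2+\|\beta^{-1}C_{\infty,\theta}Xp_\theta-\beta v\|^2.\tag{5}
$$

Factor $Z=LL^{\mathsf T}$ with $L$ of full column rank. The equation for $Z$ shows that the range of $L$ is invariant under $\bar A^{\mathsf T}$. Thus $\bar A^{\mathsf T}L=L\Omega$, and the same equation gives $\Omega+\Omega^{\mathsf T}=0$. Diagonalizing $\Omega$ unitarily, we obtain
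$$Z=\sum_kp_kp_k^*,\qquad \bar A^{\mathsf T}p_k=i\omega_kp_k,\qquad p_k\neq0.$$

Fix one such pair $(p,\omega)$ and take $v=\beta^{-2}C_{\infty,\bar\theta}\bar Xp$. Then $p_{\bar\theta}=p$, so $v\ne0$. Apply (5) with $X=\bar X$ and $\theta=\bar\theta+td$, $t>0$.

The last term is $O(t^2)$. Since $F(\bar\theta,\bar X)=0$, the left side is $t\,p^*\partial_dF(\bar\theta,\bar X)p+O(t^2)$. The other two terms sum to at most $(h(\theta)^2-\beta^2)\|v\|^2$. Dividing by $t$ and letting $t\downarrow0$ gives
$$p^*\partial_dF(\bar\theta,\bar X)p\le2\beta\|v\|^2h'(\bar\theta;d).$$
Summing over $k$ proves the claim. ∎

The next theorem underlies all later results. We allow a regularizer $r$, which may be zero.

**Theorem 1.** *Consider an admissible family. Let $f=J+r$, where $r$ is continuously differentiable on $\Theta$. Let $\bar\theta\in\Theta$ be noncritical, with $h(\bar\theta)=\beta>0$.*

*(a) Suppose $\theta_j\to\bar\theta$, $\beta_j\to\beta$ and $h(\theta_j)<\beta_j$. With $f$ and $\Gamma_{\theta_j}$ evaluated at level $\beta_j$,*
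$$\operatorname{tr}\Gamma_{\theta_j}\to\infty,\qquad \liminf_j\frac{\|\nabla f(\theta_j)\|}{\operatorname{tr}\Gamma_{\theta_j}}>0.$$

*(b) If $h'(\bar\theta;d)<0$, then $\big(f(\bar\theta+td)-f(\bar\theta)\big)/t\to-\infty$ as $t\downarrow0$.*

*(c) We have*
$$
\limsup_{\theta\to\bar\theta,\ \theta\in\Theta_\beta}\ \frac{f(\theta)-f(\bar\theta)}{\|\nabla f(\theta)\|\,\|\theta-\bar\theta\|}\le0.
$$

**Proof.** (a) Write $\Gamma_j=\Gamma_{\theta_j}$. By Lemma 1, $\bar A$ is a limit of Hurwitz matrices but is not Hurwitz. Hence $\bar Ax=i\omega x$ for some $x\neq0$ and real $\omega$.

Suppose a subsequence of $\Gamma_j$ were bounded. Taking a limit in (3) and multiplying by $x^*$ and $x$ would give $C_{2,\bar\theta}x=0$. By (1), $S_{\bar\theta}x=0$, so $A_{\bar\theta}x=i\omega x$. This contradicts $\bar\theta\in\Theta$. Therefore $\operatorname{tr}\Gamma_j\to\infty$.

Every subsequence now has a further subsequence on which $\Gamma_j/\operatorname{tr}\Gamma_j\to Z$, with $Z$ as in Lemma 3. Choose $d$ with $h'(\bar\theta;d)<0$. Along this subsequence, (4) and Lemma 3 give
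$$
\frac{\langle\nabla f(\theta_j),d\rangle}{\operatorname{tr}\Gamma_j}\to\operatorname{tr}\big(Z\,\partial_dF(\bar\theta,\bar X)\big)<0.\tag{6}
$$
This proves (a).

(b) For small $t>0$ we have $\bar\theta+td\in\Theta_\beta$. By (6), $\langle\nabla f(\bar\theta+td),d\rangle\to-\infty$ as $t\downarrow0$. Since $f$ is continuous at $t=0$, the mean value theorem gives (b).

(c) For $\theta\in\Theta_\beta$, put $D=\bar X-X_\theta$. Then
$$F(\theta,\bar X)=\tilde A_\theta D+D\tilde A_\theta^{\mathsf T}+\beta^{-2}DS_\theta D.$$
Pairing with $\Gamma_\theta\succeq0$ and using (3), we get
$$
J(\theta)\le\operatorname{tr}(M_\theta\bar X)+\operatorname{tr}\big(\Gamma_\theta F(\theta,\bar X)\big).\tag{7}
$$

Let $\theta_j\to\bar\theta$ in $\Theta_\beta$, and put $t_j=\|\theta_j-\bar\theta\|$. Pass to a subsequence with $(\theta_j-\bar\theta)/t_j\to e$ and $\Gamma_j/\operatorname{tr}\Gamma_j\to Z$. Since $h(\theta_j)<h(\bar\theta)$ and $h$ is locally Lipschitz, $h'(\bar\theta;e)\le0$.

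The changes in $r$ and in $\operatorname{tr}(M_\theta\bar X)$ are $O(t_j)$, while $\operatorname{tr}\Gamma_j\to\infty$. So (7) and Lemma 3 give
$$
\limsup_j\frac{f(\theta_j)-f(\bar\theta)}{t_j\operatorname{tr}\Gamma_j}\le\operatorname{tr}\big(Z\,\partial_eF(\bar\theta,\bar X)\big)\le0.
$$
By (a), the ratio $\operatorname{tr}\Gamma_j/\|\nabla f(\theta_j)\|$ is eventually bounded. This proves (c). ∎

## 4. Existence of Stationary Points

Theorem 1(b) rules out minimizers at noncritical boundary points. It remains to show that a minimum exists on the closed constraint set. For dynamic policies, a minimizing sequence may be unbounded or approach marginal stability. We therefore take limits of closed-loop responses.

**Proposition 1.** *Suppose Assumption 1 holds and $\beta>\beta^*$. For every static or dynamic class, $J$ attains its minimum on $\{\theta\in\Theta:h(\theta)\le\beta\}$. For static classes, the sets $\{\theta\in\Theta:\|\mathbf T_2(\theta)\|_{\mathcal H_2}^2\le\gamma\}$ are also compact.*

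The proof is in Appendix B.1.

**Theorem 2.** *Suppose Assumption 1 holds and $\beta>\beta^*$. Consider either*

1. *any static or dynamic class, with $\beta$ outside the finite set $\mathcal B$; or*
2. *state feedback or full-order output feedback, with no further condition on $\beta$.*

*Then problem (2) has a global minimizer in $\Theta_\beta$. In particular, the design equations have a solution.*

**Proof.** Let $\bar\theta$ be a minimizer from Proposition 1. Suppose $h(\bar\theta)=\beta\notin\mathcal B$. Then $\bar\theta$ is noncritical, and Theorem 1(b) gives a policy in $\Theta_\beta$ with smaller cost. This is a contradiction. Thus $\bar\theta$ lies in the open set $\Theta_\beta$, and $\nabla J(\bar\theta)=0$.

By Lemma 2, this covers state feedback at every feasible level. Appendix B.2 treats the full-order case. ∎

**Remark 1.** The kernel inclusion in Assumption 1 cannot be dropped. The scalar plant of [3, Example 3] has $Q_2=0$ and $Q_\infty=1$. It meets our other hypotheses, yet has no stationary point at the feasible level $\beta=1$.

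**Remark 2.** An optimal dynamic policy may have a nonminimal realization. In that case its minimal realization is optimal, and stationary, in the class with the smaller orders.

## 5. Implicit Regularization of Descent Methods

### 5.1 Descent methods preserve the constraint

A descent path ending at a boundary point would lose cost at a rate proportional to the gradient norm. Theorem 1(c) says that too little cost is available for this.

**Theorem 3.** *Consider an admissible family, a level $\beta\notin\mathcal B$, and $\theta_0\in\Theta_\beta$. Let $f=J+r$, with $r\ge0$ analytic on $\Theta$. Assume that*
$$\mathcal L=\{\theta\in\Theta:\|\mathbf T_2(\theta)\|_{\mathcal H_2}^2+r(\theta)\le f(\theta_0)\}$$
*is compact, and fix $c\in(0,1]$.*

*(a) Every sequence in $\Theta_\beta$ that starts at $\theta_0$ and satisfies*
$$
f(\theta_{t+1})\le f(\theta_t)-c\|\nabla f(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|\tag{8}
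$$
*has $\sup_th(\theta_t)<\beta$.*

*(b) There are $\delta,\eta>0$ such that every iteration $\theta_{t+1}=\theta_t+\Delta_t$ from $\theta_0$ with*
$$
\langle\nabla f(\theta_t),\Delta_t\rangle\le-c\|\nabla f(\theta_t)\|\,\|\Delta_t\|,\qquad\|\Delta_t\|\le\eta\|\nabla f(\theta_t)\|\tag{9}
$$
*satisfies $\theta_t\in\mathcal L$ and $h(\theta_t)\le\beta-\delta$ for all $t$.*

*(c) If, in (b), also $\|\Delta_t\|\ge\eta_0\|\nabla f(\theta_t)\|$ for some $\eta_0>0$ and all $t$, then $\theta_t$ converges to a stationary point of $f$ in $\Theta_\beta$.*

The proof is in Appendix C.1.

Part (a) allows steps of any length, so it covers Armijo line searches along directions obeying an angle condition. Part (b) requires no feasibility test, and its margin is common to all methods satisfying (9). With small enough stepsizes, these include:

- time-varying preconditioners with spectrum in a fixed compact subset of $(0,\infty)$;
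- greedy coordinate descent;
- inexact gradients with relative error at most a fixed number below one.

**Remark 3 (Compactness).** For static classes, Proposition 1 allows $r=0$. For dynamic classes one may take $r=\mu(\|\theta\|^2+\operatorname{tr}P_\theta)$ with any $\mu>0$, where $A_\theta P_\theta+P_\theta A_\theta^{\mathsf T}+I=0$. This function diverges at infinity and on $\partial\Theta$. It involves neither $\beta$ nor the $\mathcal H_\infty$ channel.

### 5.2 Policy iteration and continuation

For state feedback with $R_\infty=\alpha^2R_2$, the policy iteration of [3] replaces $K$ by
$$K^+=-R_2^{-1}B^{\mathsf T}\Gamma_K(I+\alpha^2\beta^{-2}X_K\Gamma_K)^{-1}.$$
Its convergence for large $\beta$ is conjectured there. With damping and positive definite weights, every feasible level works.

**Corollary 1.** *Consider state feedback with $W,Q_2,Q_\infty,R_2\succ0$ and $R_\infty=\alpha^2R_2$, $\alpha>0$. Let $\beta>\beta^*$ and $K_0\in\Theta_\beta$. For every sufficiently small $\lambda>0$, the iterates*
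$$K_{t+1}=K_t+\lambda(K_t^+-K_t)$$
*stay in $\Theta_\beta$ and converge to a global minimizer of (2).*

The proof is in Appendix C.2. Theorem 1 also identifies where continuation in $\beta$ can stall.

**Corollary 2.** *For an admissible family, let $\theta_j\in\Theta_{\beta_j}$ be stationary for $f$ at level $\beta_j$, where*
$$h(\theta_j)<\beta_{j+1}\le\tfrac12\big(h(\theta_j)+\beta_j\big).$$
*Then every accumulation point of $(\theta_j)$ in $\Theta$ is critical for the $\mathcal H_\infty$ norm.*

**Proof.** The levels decrease to some $\beta\ge0$, and $\beta_j-h(\theta_j)\le2(\beta_j-\beta_{j+1})\to0$. An accumulation point $\bar\theta\in\Theta$ therefore has $h(\bar\theta)=\beta$. If $\beta=0$, it minimizes $h$. Otherwise Theorem 1(a) shows that it is critical, since the gradients vanish. ∎

## 6. A Low-Dimensional Example

**Example 1 (A critical level).** Take $u=kx$ with scalar $k$, and
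$$
A=\begin{bmatrix}-2&4\\0&-4\end{bmatrix},\quad B=\begin{bmatrix}-1&5\\0&-1\end{bmatrix},\quad Q_2=Q_\infty=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$
Let $B_w=I$, $R_2=136I$, $R_\infty=0$ and $\beta^2=1/2$. Assumption 1 holds, and $\Theta=(-2,\infty)$.

Put $a_1=2+k$, $a_2=4+k$ and $b=4+5k$. The gain of $\mathbf T_\infty$ peaks at zero frequency, so
$$
h(k)^2=\frac{a_2^2+b^2}{a_1^2a_2^2},\qquad a_1^2a_2^2-2(a_2^2+b^2)=k^3(k+12).
$$
Thus $\beta^*=0$ and $\Theta_\beta=(0,\infty)$, and $k=0$ is critical.

For $k>0$, write $\det(sI-\tilde A_k)=s^2+\tau s+\sigma$. The spectral factorization identity
$$|\det(i\omega I-\tilde A_k)|^2=|\det(i\omega I-A_k)|^2\big(1-2\|\mathbf T_\infty(i\omega)\|^2\big)$$
gives $\sigma=\sqrt{k^3(k+12)}$ and $\tau^2=2(3+k)^2+2\sigma$. Since $\tau=a_1+a_2-2X_{11}$,
$$
X_{11}=3+k-\sqrt{\tfrac12\big((3+k)^2+\sigma\big)}\ \ge\ \Big(1-\tfrac1{\sqrt2}\Big)(3+k)-\frac{\sigma}{6\sqrt2}.
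$$
The cost is $J=X_{11}+136k^2\operatorname{tr}X$, and $J(0)=3(1-1/\sqrt2)<1$.

For $0<k\le1/4$ we have $\sigma\le7k/4$, which gives $X_{11}>J(0)$. For $k\ge1/4$, the $(2,2)$ entry of the Riccati equation gives $X_{22}\ge1/(2a_2)$, so $J\ge68k^2/(4+k)\ge1$. Hence *the infimum in (2) is not attained*.

The diagonal entries of the Riccati equation express $X_{12}$ and $X_{22}$ as smooth functions of $(k,X_{11})$. It follows that $J'(k)\to1-1/\sqrt2>0$ as $k\downarrow0$. From any sufficiently small $k>0$, *gradient descent leaves $\Theta_\beta$ in finitely many steps, for every constant stepsize*. ∎

## 7. Conclusions

Under Assumption 1, the mixed cost acts as a barrier for the $\mathcal H_\infty$ constraint at every noncritical level, although it stays finite. This gives solvability for static, reduced-order and decentralized designs. It also gives constraint preservation for general descent methods whenever the $\mathcal H_2$ sublevel set is compact. Convexity is needed only to remove the exceptional levels and to certify global optimality.

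Our margin and stepsize come from compactness, and explicit bounds remain open. So does the behavior of unregularized dynamic policies whose iterates leave every compact subset of $\Theta$.

## Appendix A. Proof of Lemma 2

By the Tarski–Seidenberg theorem, $h$ and its critical set are semialgebraic. The critical set is therefore a finite union of connected $C^1$ manifolds.

Let $\gamma$ be a $C^1$ curve in one of them. The function $\varphi=h\circ\gamma$ is locally Lipschitz. Wherever it is differentiable,
$$\varphi'=h'(\gamma;\dot\gamma)\ge0,\qquad-\varphi'=h'(\gamma;-\dot\gamma)\ge0.$$
So $h$ is constant on each manifold, and $\mathcal B$ is finite.

For state feedback, the set of $(X,Y,b)$ with $X\succ0$, $b>0$ and
$$AX+XA^{\mathsf T}+BY+Y^{\mathsf T}B^{\mathsf T}+W+b^{-1}(XQ_\infty X+Y^{\mathsf T}R_\infty Y)\preceq0$$
is convex, by a Schur complement. Let $h(K)=\beta>\beta^*$. Since $W\succ0$, Lemma 1 shows that this set contains $(X_K,KX_K,\beta^2)$ and a point with $b=b_1<\beta^2$.

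Along the segment joining them, $K_t=Y_tX_t^{-1}$ is smooth, and it is stabilizing for small $t\ge0$. By (5), $h(K_t)^2\le(1-t)\beta^2+tb_1$. Hence $h'(K;\dot K_0)<0$, and $K$ is not critical. ∎

## Appendix B. Proofs in Section 4

We first express the cost through transfer functions, using the available storage formula of [21].

**Lemma 4.** *If $\theta\in\Theta$, $\beta>0$ and $h(\theta)\le\beta$, then*
$$
J(\theta)=\sum_k\ \sup_{v\in\mathcal H_2}\Big(\|\mathbf T_2^{\mathsf T}e_k+\mathbf T_\infty^{\mathsf T}v\|_{\mathcal H_2}^2-\beta^2\|v\|_{\mathcal H_2}^2\Big),\tag{10}
$$
*where $e_k$ runs over the standard basis. In particular, $J$ does not depend on the realization.*

**Proof.** Let $\dot p=A_\theta^{\mathsf T}p+C_{\infty,\theta}^{\mathsf T}v$ with $p(0)=C_{2,\theta}^{\mathsf T}e_k$. Integrating the derivative of $p^{\mathsf T}X_\theta p$ gives
$$
\|B_\theta^{\mathsf T}p\|_{L^2}^2-\beta^2\|v\|_{L^2}^2=p(0)^{\mathsf T}X_\theta p(0)-\|\beta v-\beta^{-1}C_{\infty,\theta}X_\theta p\|_{L^2}^2.
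$$
If $h(\theta)<\beta$, the feedback $v=\beta^{-2}C_{\infty,\theta}X_\theta p$ is stabilizing and removes the last term. This proves (10).

If $h(\theta)=\beta$, apply (10) at levels $\beta'\downarrow\beta$. The suprema converge by monotonicity, and the left side converges by Lemma 1. ∎

### B.1 Proof of Proposition 1

**Step 1: Bounded responses.** Following [22], let
$$\Phi=\begin{bmatrix}\Phi_{xx}&\Phi_{xy}\\\Phi_{ux}&\Phi_{uy}\end{bmatrix}$$
map additive disturbances on $(\dot x,y)$ to $(x,u)$. For static policies, keep only the first block column. Denote the block rows by $\Phi_x$ and $\Phi_u$.

Take stabilizing policies $\theta_j$ with bounded $\mathcal H_2$ cost. The noise is nondegenerate and $R_2\succ0$, so $\Phi_u^j$ and $Q_2^{1/2}\Phi_x^j$ are bounded in $\mathcal H_2$. Choose $L$ with $A+LQ_2^{1/2}$ Hurwitz. The identity
$$(sI-A-LQ_2^{1/2})\Phi_x=[I\ \ 0]+B\Phi_u-LQ_2^{1/2}\Phi_x$$
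then bounds $\Phi_x^j$ as well.

Pass to a subsequence with $\Phi^j\to\Phi$ weakly in $\mathcal H_2$. The convergence is locally uniform on $\operatorname{Re}s>0$, and $\|\Phi^j(s)\|=O((\operatorname{Re}s)^{-1/2})$ uniformly in $j$.

**Step 2: Static policies.** For a fixed large real $s$,
$$K_jC=\Phi^j_{ux}(s)\big(I+B\Phi^j_{ux}(s)\big)^{-1}(sI-A)$$
converges. Since $C$ has full row rank, $K_j$ tends to some $K$ in the subspace. Moreover, $(sI-A-BKC)^{-1}=\Phi_{xx}\in\mathcal H_2$, so $K$ is stabilizing. This proves compactness. Attainment follows from the continuity of $h$ and $J$.

**Step 3: Dynamic policies.** Let $G=C(sI-A)^{-1}B$. A controller $\mathbf K(s)$ and its response satisfy
$$
\begin{gathered}
\mathbf K=(I+\Phi_{uy}G)^{-1}\Phi_{uy},\qquad \Phi_{ux}=\Phi_{uy}C(sI-A)^{-1},\\
(sI-A)\Phi_x=[I\ \ 0]+B\Phi_u.
\end{gathered}\tag{11}
$$
Conversely, these relations determine the response from $\mathbf K$.

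On a half-plane $\operatorname{Re}s>s_0$ we have $\|\Phi^j_{uy}G\|\le1/2$ for all $j$. There $\mathbf K_j$ converges locally uniformly to a block diagonal function $\mathbf K$. The limit satisfies (11) with $\Phi$, and $\mathbf K(s)\to0$ as $s\to+\infty$.

By Kronecker's theorem, an analytic matrix function is rational of McMillan degree at most $q$ exactly when the block Hankel matrix of its Taylor coefficients of positive order has rank at most $q$. This rank bound survives limits of the coefficients. So the $k$th block of $\mathbf K$ is strictly proper and rational, of degree at most $q_k$.

Take a minimal realization of each block, and let $(A_K,B_K,C_K)$ be their direct sum. Then
$$
\Phi=\begin{bmatrix}I&0\\0&C_K\end{bmatrix}\left(sI-\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix}\right)^{-1}\begin{bmatrix}I&0\\0&B_K\end{bmatrix}.\tag{12}
$$
This realization is minimal by the PBH test. Since $\Phi\in\mathcal H_2$, its state matrix is Hurwitz. Adding stable disconnected states restores the orders $q_k$ and gives a policy $\bar\theta\in\Theta$.

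**Step 4: Passing to the limit.** Let $\theta_j$ be a minimizing sequence for $J$ on $\{h\le\beta\}$. Pointwise convergence gives $h(\bar\theta)\le\beta$.

For fixed $v$, the functions $\mathbf T_2(\theta_j)^{\mathsf T}e_k+\mathbf T_\infty(\theta_j)^{\mathsf T}v$ are bounded in $\mathcal H_2$ and converge pointwise. Hence they converge weakly. The norm is weakly lower semicontinuous, so (10) gives $J(\bar\theta)\le\liminf_jJ(\theta_j)$. ∎

### B.2 The full-order case of Theorem 2

We use the following result of [8, 9]: the infimum of (2) over policies of order $n$ equals its infimum over strictly proper policies of all finite orders.

Suppose the minimizer $\bar\theta$ has $h(\bar\theta)=\beta$, and choose $\theta'\in\Theta_\beta$. Consider the one-parameter family
$$
A_t=\operatorname{diag}(A_{\bar\theta},A_{\theta'}),\qquad B_t=\begin{bmatrix}B_{\bar\theta}\\B_{\theta'}\end{bmatrix},\qquad E_t=\begin{bmatrix}(1-t)E_{\bar\theta}&tE_{\theta'}\end{bmatrix},
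$$
with $C_{i,t}=\operatorname{diag}(Q_i^{1/2},R_i^{1/2})E_t$. It is admissible, and its cost at $t=0$ is $J(\bar\theta)$ by Lemma 4.

For $t\in[0,1]$, its $\mathcal H_\infty$ norm is at most $(1-t)\beta+th(\theta')$. So $t=0$ is noncritical. Theorem 1(b) gives a small $t>0$ with norm below $\beta$ and cost below $J(\bar\theta)$.

The corresponding response $(1-t)\bar\Phi+t\Phi'$ is stable, rational and strictly proper. It satisfies the two affine relations in (11). The first relation then defines a strictly proper rational controller with this response, which is stabilizing by the argument following (12).

By Lemma 4 and the cited result, the infimum of (2) is below $J(\bar\theta)$. This is a contradiction. ∎

## Appendix C. Proofs in Section 5

### C.1 Proof of Theorem 3

**(a)** The sequence stays in $\mathcal L$. If $\sup_th(\theta_t)=\beta$, it has an accumulation point $\bar\theta\in\mathcal L$ with $h(\bar\theta)=\beta$. Then $f(\theta_t)\downarrow f(\bar\theta)$.

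By Theorem 1(a), $\|\nabla f\|\ge1$ at all points of $\Theta_\beta$ within some distance $\rho$ of $\bar\theta$. Choose $t$ with $\|\theta_t-\bar\theta\|<\rho/2$ and $f(\theta_t)-f(\bar\theta)<c\rho/2$. By (8) and induction, all later steps have total length below $\rho/2$. So $\theta_t\to\bar\theta$, and $\|\nabla f(\theta_t)\|\to\infty$.

There are thus infinitely many $t$ with $\|\nabla f(\theta_t)\|\le\|\nabla f(\theta_s)\|$ for all $s\ge t$. For these $t$, summing (8) gives
$$f(\theta_t)-f(\bar\theta)\ge c\|\nabla f(\theta_t)\|\,\|\theta_t-\bar\theta\|.$$
This contradicts Theorem 1(c).

**(b)** Let $\mathcal R\subseteq\mathcal L$ consist of $\theta_0$ and the endpoints of all unit-speed polygonal paths $\gamma$ in $\Theta_\beta$ that start at $\theta_0$ and satisfy
$$
\frac{d}{ds}f(\gamma(s))\le-\frac c2\|\nabla f(\gamma(s))\|\tag{13}
$$
away from their vertices. We claim that $\sup_{\mathcal R}h<\beta$.

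By Theorem 1(a) and compactness, there is $\beta_0\in(h(\theta_0),\beta)$ such that $\|\nabla f\|\ge1$ on $\{\theta\in\mathcal L:\beta_0\le h(\theta)<\beta\}$. Suppose the claim fails, and take paths whose endpoints have $h\to\beta$. Keep only the part of each path after its last visit to $\{h=\beta_0\}$. By (13), these parts have length at most $2f(\theta_0)/c$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz path $\gamma$ in $\mathcal L$ running from $h=\beta_0$ to $h=\beta$. Let $\tau>0$ be the first time it reaches $h=\beta$. For $a<b<\tau$, the integrated form of (13) passes to the limit on $[a,b]$. Letting $b\uparrow\tau$ gives
$$f(\gamma(a))-f(\gamma(\tau))\ge\frac c2\int_a^\tau\|\nabla f(\gamma(s))\|\,ds.$$

The integrand is continuous and diverges at $\tau$. So there are times $a$, arbitrarily close to $\tau$, at which it attains its minimum over $[a,\tau)$. At these times the right side is at least
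$$\frac c2\|\nabla f(\gamma(a))\|\,\|\gamma(a)-\gamma(\tau)\|.$$
This contradicts Theorem 1(c) and proves the claim.

Put $\delta=\beta-\sup_{\mathcal R}h$. Some closed $\rho$-neighborhood of $\mathcal R$ is a compact subset of $\Theta_\beta$. Let $L_1,L_2>0$ bound the gradient and Hessian of $f$ on it, and set
$$\eta=\min\{\rho/L_1,\ c/(4L_2)\}.$$

Suppose $\theta_t\in\mathcal R$ and $\Delta_t\ne0$ satisfies (9). The step stays in this neighborhood. Along it, the gradient changes by at most $\frac c4\|\nabla f(\theta_t)\|$. At each point $\theta$ of the step, the slope of $f$ is therefore at most
$$-\tfrac{3c}4\|\nabla f(\theta_t)\|\le-\tfrac c2\|\nabla f(\theta)\|.$$
Thus the step extends a path satisfying (13), and $\theta_{t+1}\in\mathcal R$. Induction proves (b).

**(c)** The last estimate gives (8) with $3c/4$ in place of $c$. Hence $\sum_t\|\nabla f(\theta_t)\|^2<\infty$. The sequence has an accumulation point $\theta_\infty\in\Theta_\beta$, which must be stationary.

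Put $g_t=f(\theta_t)-f(\theta_\infty)$. If some $g_t=0$, the sequence is constant from then on. Otherwise we argue as in [14]. For $\theta_t$ near $\theta_\infty$, the Łojasiewicz inequality gives $\|\nabla f(\theta_t)\|\ge c_1g_t^{\,1-a}$ with $c_1>0$ and $a\in(0,1)$. By concavity of $g\mapsto g^a$,
$$\|\Delta_t\|\le c_2\,(g_t^a-g_{t+1}^a)$$
for a constant $c_2$. Starting from an iterate close enough to $\theta_\infty$, this bound keeps the sequence in that neighborhood and gives it finite length. So $\theta_t\to\theta_\infty$. ∎

### C.2 Proof of Corollary 1

By Lemma 2 and Proposition 1, Theorem 3 applies with $r=0$. Put $\varepsilon=\alpha^2\beta^{-2}$ and $D=K^+-K$. Formula (4) becomes
$$\nabla J(K)=-\mathcal P_K(D),\qquad\mathcal P_K(D):=2R_2D\,(X_K+\varepsilon X_K\Gamma_KX_K).$$

On the compact set $\mathcal L\cap\{h\le\beta\}$, the matrix $X_K$ is continuous and positive definite. So on $\mathcal L\cap\Theta_\beta$, the self-adjoint operator $\mathcal P_K$ has spectrum in $[c_1,\,c_2(1+\operatorname{tr}\Gamma_K)]$ for some $c_1,c_2>0$. The direction $D$ is bounded there, because
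$$0\preceq\Gamma_K(I+\varepsilon X_K\Gamma_K)^{-1}=(\Gamma_K^{-1}+\varepsilon X_K)^{-1}\preceq(\varepsilon X_K)^{-1}.$$

By Theorem 1(a) and compactness, $\|\nabla J\|\ge c_3(1+\operatorname{tr}\Gamma_K)$ when $K\in\mathcal L\cap\Theta_\beta$ and $h(K)$ is close to $\beta$. For such $K$,
$$-\langle\nabla J,D\rangle\ge\frac{\|\nabla J\|^2}{c_2(1+\operatorname{tr}\Gamma_K)}\ge\frac{c_3}{c_2}\|\nabla J\|\ge c_4\|\nabla J\|\,\|D\|.$$
On the rest of $\mathcal L\cap\Theta_\beta$, the operator $\mathcal P_K$ has bounded condition number. The angle condition in (9) therefore holds with a single constant.

Since $\|D\|\le\|\nabla J\|/c_1$, the step $\lambda D$ satisfies (9) for small $\lambda$. By Theorem 3(b), the iterates stay in a compact subset of $\Theta_\beta$. There $\mathcal P_K$ is bounded, so Theorem 3(c) gives convergence to a stationary point. Under the present assumptions, every stationary point is a global minimizer [3, Theorem 3]. ∎
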